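# Sharp Restricted Strong Convexity for Regularized Quantile Regression in High Dimension, with or without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for high-dimensional quantile regression rest on a restricted strong convexity inequality for the subgradients of the check loss. Wang and He (2024) proved such an inequality for independent data, with a tolerance of order $\sqrt{\log p/n}$. This paper determines the optimal tolerance. At distance $r$ from the true parameter, and for covariates with bounded empirical moments of order $q\ge2$, it is
$$\sqrt{\frac{r\log p}{n}}+\Big\{\frac{\log p}{n\log(e/r)}\Big\}^{1-1/q}.$$
The upper bound needs no independence, mixing or stationarity. A matching lower bound holds for independent data whenever $p\ge n^{1+\eta}$. The same method gives error bounds for $L_1$-regularized quantile regression, and for all feasible local solutions under SCAD or MCP, when the covariates depend on past responses and have barely more than two moments. The resulting rate is the minimax rate $\sqrt{s\log(ep/s)/n}$. For SCAD and MCP it improves to $\sqrt{s/n}$ when the signals are strong.

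**Keywords:** Dependent data, Estimation error, Nonconvex penalty, Quantile regression, Restricted strong convexity

## 1 Introduction

Quantile regression (QR), introduced by Koenker and Bassett (1978), describes how covariates act on different parts of a response distribution, and it tolerates errors without moments. In applications such as risk forecasting and sequential experiments, the covariates are numerous and depend on earlier responses.

We consider the model
$$Y_i=X_i^T\beta^*+\epsilon_i,\qquad P(\epsilon_i\le0\mid\mathcal F_{i-1})=\tau,\qquad i=1,\dots,n.\tag{1}$$
Here $0<\tau<1$, $(\mathcal F_i)$ is a filtration, $X_i=(x_{i1},\dots,x_{ip})^T$ is $\mathcal F_{i-1}$-measurable, and $\epsilon_i$ is $\mathcal F_i$-measurable. Independent sampling is a special case.

Let $S_n(\beta)$ be any subgradient of the sample check loss. For i.i.d. data, Theorem 1 of Wang and He (2024) states that, with high probability,
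$$\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle\ge a_0\|\Delta\|_2^2-c_0\sqrt{\log p/n}\,\|\Delta\|_1\tag{2}$$
for all $\Delta$ in a restriction set $\mathbb C$ with $\|\Delta\|_2\le1$. We call the coefficient of $\|\Delta\|_1$ the *tolerance*. From this restricted strong convexity (RSC) inequality they derive the rate $\sqrt{s\log p/n}$ for $s$-sparse $\beta^*$. It holds both for the $L_1$-regularized estimator (QR-LASSO) and for local solutions under nonconvex penalties (QR-NCP). We ask what the smallest possible tolerance is, and whether independence is needed.

The theory of QR-LASSO goes back to Belloni and Chernozhukov (2011), and that of local solutions for smooth losses to Loh and Wainwright (2015). For independent light-tailed covariates, Tan et al. (2022) proved a localized RSC property for a smoothed check loss, and obtained oracle rates for an iteratively reweighted estimator. Rates involving $\log(ep/s)$ are known for least squares (Bellec et al., 2018; Feng and Zhang, 2019), and for Lipschitz losses with independent sub-Gaussian covariates (Alquier et al., 2019). For dependent data, Belloni et al. (2019) analyzed penalized QR under stationarity and $\beta$-mixing, with bounds that grow with the block length of their coupling argument.

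This paper makes three contributions.

- We prove (2) in model (1) with the smaller tolerance displayed in the abstract. Under the conditions of Wang and He, the gain is a factor $\sqrt{\log(e/\|\Delta\|_2)}$. With more moments it can be a power of $n$.
- We show that this tolerance is optimal at every radius where the inequality is nontrivial, and for every $q\ge2$, already for i.i.d. data.
- We obtain minimax and oracle rates for the unsmoothed estimators in model (1). The empirical second moments need not be uniformly bounded, and the concavity of the penalty need not be smaller than the curvature of the loss.

The proof of (2) uses symmetrization and contraction. The general martingale version of contraction loses logarithmic factors (Rakhlin et al., 2015), so we instead count sign changes of residuals after rounding $\Delta$ at random. Random rounding is a form of Maurey's empirical method (Pisier, 1981). That method was used for margin bounds by Schapire et al. (1998), and for restricted eigenvalues by Oliveira (2016) and Lecué and Mendelson (2017).

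Section 2 describes the estimators. Section 3 gives the main theory, Section 4 treats prediction, and Section 5 discusses limitations. Proofs are in the appendices.

**Notation.** We write $\|v\|_q$ for the $L_q$ norm, $v_S$ for a subvector, and $\mathrm I(\cdot)$ for an indicator. Also, $E_{i-1}=E(\cdot\mid\mathcal F_{i-1})$, $t_+=\max(t,0)$ and $t\wedge u=\min(t,u)$. The constants $c,C>0$ may change from line to line and do not depend on $(n,p)$.

## 2 Preliminaries

### 2.1 Background

Let $\rho_\tau(t)=t\{\tau-\mathrm I(t<0)\}$ and $Q_n(\beta)=n^{-1}\sum_i\rho_\tau(Y_i-X_i^T\beta)$. The regularized objective is
$$Q_n(\beta)+\sum_{j=1}^p p_{\lambda_j}(|\beta_j|).\tag{3}$$
The three standard penalties are as follows.

- LASSO has $p_\lambda'(t)=\lambda$, and we put $\gamma=0$.
- SCAD (Fan and Li, 2001) has $p_\lambda'(t)=\lambda\wedge\{(a\lambda-t)_+/(a-1)\}$, and we put $\gamma=1/(a-1)$.
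- MCP (Zhang, 2010) has $p_\lambda'(t)=(\lambda-t/a)_+$, and we put $\gamma=1/a$.

An unpenalized intercept corresponds to $x_{i1}=1$ and $\lambda_1=0$. For constants $2\le q<\infty$ and $M>0$, define the event
$$\mathcal E_q=\Big\{\max_j\,n^{-1}\sum_i|x_{ij}|^q\le M^q\Big\}.$$

By the *WH conditions* we mean the assumptions behind (2), namely (C1)–(C3) and (C.7) of Wang and He (2024). They require i.i.d. data, a conditional error density of at least $m_0$ on $[-b_0,b_0]$, and $P(\mathcal E_2)\ge1-\delta_n$ with $\delta_n\to0$. The matrix $\Sigma=E(X_1X_1^T)$ has largest eigenvalue at most $k_u$, and for $v\in\mathbb C$,
$$v^T\Sigma v\ge m_1\|v\|_2^2,\qquad E\big\{(X_1^Tv)^2\,\mathrm I(|X_1^Tv|\ge b_0\|v\|_2/2)\big\}\le\tfrac12v^T\Sigma v.\tag{4}$$

### 2.2 Characterizing the solutions

We call $\widehat\beta$ *stationary* if $S_n(\widehat\beta)+g=0$ for some $S_n(\widehat\beta)\in\partial Q_n(\widehat\beta)$ and some $g$ satisfying
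$$|g_j|\le\lambda_j,\qquad g_j\,\mathrm{sgn}(\widehat\beta_j)\ge(\lambda_j-\gamma|\widehat\beta_j|)_+\ \text{ if }\widehat\beta_j\ne0.\tag{5}$$
For SCAD and MCP we also require $g_j=0$ when $|\widehat\beta_j|\ge a\lambda_j$. By the first-order condition, every global or local minimizer of (3) is stationary. We write $\widehat v=\widehat\beta-\beta^*$.

Each subgradient has the form $S_n(\beta)=-n^{-1}\sum_iX_i\psi_i$ with $\psi_i\in\partial\rho_\tau(Y_i-X_i^T\beta)$. In particular,
$$\widetilde S_n=n^{-1}\sum_iX_i\{\mathrm I(\epsilon_i\le0)-\tau\}\in\partial Q_n(\beta^*).$$
Define
$$D_n(\Delta)=n^{-1}\sum_i|X_i^T\Delta|\,\mathrm I\big(0<\epsilon_i<X_i^T\Delta\ \text{ or }\ X_i^T\Delta<\epsilon_i<0\big).$$
Every observation contributes a nonnegative term to the left side of (2). That term equals $|X_i^T\Delta|/n$ when the residual strictly changes sign. Hence, for all choices of subgradients,
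$$\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle\ge D_n(\Delta)\ge0,\qquad D_n(t\Delta)\ge tD_n(\Delta)\quad(t\ge1).\tag{6}$$

## 3 Main theory

### 3.1 Geometric structure of the design

Fix $m_0,b_0>0$ with $m_0b_0\le1/2$. Call observation $i$ *regular*, and set $\chi_i=1$, if
$$P(0<\epsilon_i\le t\mid\mathcal F_{i-1})\wedge P(-t\le\epsilon_i<0\mid\mathcal F_{i-1})\ge m_0t\quad\text{for all }0<t\le b_0.$$
Otherwise set $\chi_i=0$. Fix $\kappa,\pi_0\in(0,1]$, and call $v\neq0$ *spread* if
$$\sum_i\chi_i\,\mathrm I(|X_i^Tv|\ge\kappa\|v\|_2)\ge\pi_0n.$$
Given nonrandom numbers $L_1,\dots,L_p\ge1$, put $\nu=\sum_je^{-L_j}$ and
$$u_j=\max\Big(1,\,n^{-1}\sum_ix_{ij}^2\Big),\qquad\omega_j=\sqrt{\frac{u_j(L_j+\log u_j)}n},\qquad\|v\|_\omega=\sum_j\omega_j|v_j|.$$
For a set $\mathbb C\subset\mathbb R^p$ and a number $\zeta>0$, define
$$\mathcal D=\{\text{every nonzero }v\in\mathbb C\text{ with }\|v\|_\omega\le\zeta\|v\|_2\text{ is spread}\}.$$

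Our upper bounds assume only (1), and their conclusions hold on $\mathcal D$. This event takes the place of the restricted eigenvalue condition. The next result verifies it under the small-ball condition of Mendelson (2015), or under a block martingale version as in Simchowitz et al. (2018).

**Proposition 1.** *Let $d$ divide $n$, and assume one of the following.*

*(a) The $X_i$ are i.i.d., $d=1$, $\max_jE x_{1j}^2\le m_2$, and $P(|X_1^Tv|\ge3\kappa\|v\|_2)\ge8\pi_0$ for all $v\in\mathbb C$.*

*(b) For all $v\in\mathbb R^p$ and $0\le k<n/d$,*
$$d^{-1}\sum_{i=kd+1}^{kd+d}P\big(|X_i^Tv|\ge3\kappa\|v\|_2\mid X_1,\dots,X_{kd}\big)\ge8\pi_0.$$
*In this case put $m_2=9$.*

*If $\nu\le\pi_0n/(12d)$ and $\zeta=2\pi_0\kappa/\{(6+m_2)\sqrt d\}$, then*
$$P(\mathcal D^c)\le e^{-\pi_0n/(2d)}+P\Big\{\sum_i(1-\chi_i)>\pi_0n\Big\}.$$

**Remark 1.** The WH conditions make every observation regular and imply (a). Indeed, (4) gives
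$$m_1/2\le m_1/4+(b_0^2/4)\,P\big(|X_1^Tv|\ge\sqrt{m_1}\|v\|_2/2\big).$$
Condition (b) allows strong feedback. It holds with $d=1$ if, with a fixed positive conditional probability, $X_i$ is a fresh draw from a law satisfying (a) on $\mathbb R^p$, and is otherwise chosen by any rule. For designs without a constant column, it also holds if $X_i$ is any function of the past plus an independent innovation $Z_i$ with $\sup_tP(|Z_i^Tv-t|<3\kappa\|v\|_2)\le1-8\pi_0$ for all $v$.

### 3.2 Properties of subgradients in high dimension

For $0<r\le1$, define the increasing function
$$T_q(r)=\sqrt{\frac{r\log p}{n}}+\Big\{\frac{\log p}{n\log(e/r)}\Big\}^{1-1/q}.$$

**Theorem 1.** *Assume (1), let $p\ge\max(3,\log n)$, and define $\mathcal D$ with $L_j=\log p$. There are $a_1,c_1>0$, depending only on $(m_0,b_0,\kappa,\pi_0,\zeta,q,M)$, with the following property. On $\mathcal D\cap\mathcal E_q$, outside an event of probability at most $9/p$,*
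$$\langle S_n(\beta^*+\Delta)-S_n(\beta^*),\Delta\rangle\ge a_1\|\Delta\|_2^2-c_1T_q(\|\Delta\|_2)\,\|\Delta\|_1\tag{7}$$
*for all $\Delta\in\mathbb C$ with $0<\|\Delta\|_2\le1$ and all choices of subgradients.*

At radii with $T_q(r)>r$, inequality (7) follows from (6) as soon as $c_1\ge a_1$. At all other radii its tolerance is optimal.

**Theorem 2.** *Fix $q\ge2$ and $\eta>0$. Let $n\to\infty$ and $p\ge n^{1+\eta}$, and let $r=r_n\in(0,1]$ satisfy $T_q(r)\le r$. There is an i.i.d. model with an intercept, $\tau=1/2$ and standard normal errors independent of the covariates, with the following properties.*

*(i) It satisfies the WH conditions with $\mathbb C=\mathbb R^p$, and $P(\mathcal E_q)\to1$. The constants depend only on $\eta$.*

*(ii) With probability tending to one, there is a $\Delta$ such that*
$$r/2\le\|\Delta\|_2\le r,\qquad T_q(r)\|\Delta\|_1\le Cr^2,\qquad\partial Q_n(\beta^*+\Delta)=\partial Q_n(\beta^*)=\{\widetilde S_n\},$$
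*where $C$ depends only on $\eta$.*

Thus any inequality with curvature $a_1$ that holds on the shell $r/2\le\|\Delta\|_2\le r$ must have tolerance at least $a_1T_q(r)/(4C)$.

**Remark 2.** Under the WH conditions, Theorem 1 replaces $\sqrt{\log p/n}$ in (2) by
$$T_2(r)\le2\sqrt{\frac{\log p}{n\log(e/r)}}.$$
Consider the cone $\|\Delta\|_1\le\sqrt s\|\Delta\|_2$, with $p$ polynomial in $n$ and $s\le n^{1-c}$. Inequality (2) gives quadratic growth down to a radius of order $\sqrt{s\log p/n}$. Theorem 1 gives it down to a radius of order
$$\frac{s\log p}{n}+\frac{\sqrt s}{n^{1-1/q}}.$$
For $q=2$ this is of order $\sqrt{s/n}$, with no logarithm. The first term parallels the localization in Tan et al. (2022). The second is the exact cost of heavy-tailed covariates.

**Remark 3.** Locally, the penalty only has to dominate the score. Suppose $\beta^*$ is supported on $s$ coordinates that include the unpenalized ones, and $\gamma<a_1$. Take a common level $\lambda\ge\|\widetilde S_n\|_\infty+c_1T_q(r)$. If $\widehat v\in\mathbb C$ and $\|\widehat v\|_2\le r$, then (5) and (7) give
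$$a_1\|\widehat v\|_2^2\le\lambda\|\widehat v\|_1-\langle g,\widehat v\rangle\le2\lambda\sqrt s\|\widehat v\|_2+\gamma\|\widehat v\|_2^2.$$
Hence $\|\widehat v\|_2\le2\lambda\sqrt s/(a_1-\gamma)$. Already for $q=2$, the extra term $c_1T_q(r)$ is $o(\sqrt{\log p/n})$ as $r\to0$.

### 3.3 Minimax and oracle estimation error bounds

Fix a nonrandom set $S$ of size $s\ge1$ that contains the unpenalized coordinates. We do not assume $\beta^*_{S^c}=0$, so hard and soft sparsity are treated together. Fix $1\le y\le n/s$, and define $\omega$ and $\mathcal D$ with
$$L_j=y\quad(j\in S),\qquad L_j=y+\log(p/s)\quad(j\notin S).\tag{8}$$
Put
$$a^*=\frac{m_0\pi_0\kappa^2}{144},\qquad r_+=\frac{3b_0}{\kappa}\wedge\frac{2\zeta}{a^*},$$
$$\mathcal B=\sum_{j\notin S}\lambda_j|\beta_j^*|,\qquad\bar r=\frac{7\|\omega_S\|_2+\|\lambda_S\|_2}{a^*}+\sqrt{\frac{2\mathcal B}{a^*}}.$$
A stationary point is *feasible* if $\widehat v\in\mathbb C$ and
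$$\sum_j\lambda_j^2\,\mathrm I(2\gamma|\widehat\beta_j|>\lambda_j)\le(2a^*r_+)^2.\tag{9}$$
For QR-LASSO, (9) always holds.

**Theorem 3.** *Assume (1). On $\mathcal D$, outside an event of probability at most $11e^{-2y}$, the following holds simultaneously for all tuning parameters satisfying*
$$\lambda_j\ge12\max(1,2\gamma/a^*)\,\omega_j\quad(j\notin S),\qquad\bar r<r_+.$$

*(i) Every feasible stationary point satisfies*
$$\|\widehat v\|_2\le\bar r,\qquad\sum_j\lambda_j|\widehat v_j|\le7(a^*+\gamma)\bar r^2.$$

*(ii) For SCAD and MCP, let $S_w=\{j\in S:|\beta_j^*|<(a+2/a^*)\lambda_j\}$. Every feasible stationary point also satisfies*
$$\|\widehat v\|_2\le\frac{14\|\omega_S\|_2+2\|\lambda_{S_w}\|_2}{a^*}+\sqrt{\frac{3\mathcal B}{a^*}}.$$

The tuning parameters may depend on the data. Scaling them by the column norms, in the spirit of Belloni and Chernozhukov (2011), removes the need for $\mathcal E_2$.

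**Corollary 1.** *Assume (1) and either (a) or (b) of Proposition 1. Take $\mathbb C=\mathbb R^p$ and $\zeta$ as in that proposition, and keep $m_0,b_0,\kappa,\pi_0,m_2,\gamma$ fixed. Suppose that $P\{\sum_i(1-\chi_i)>\pi_0n\}\to0$ and*
$$\max_j\,n^{-1}\sum_iE\{x_{ij}^2\log(e+x_{ij}^2)\}=O(1).$$
*Let $L\ge\log(ep/s)$ tend to infinity. On the penalized coordinates take*
$$\lambda_j=k_0\sqrt{u_j(L+\log u_j)/n},\qquad\text{with a constant }k_0\ge17\max(1,2\gamma/a^*).$$
*Put $\varepsilon_n^2=sL/n+\sqrt{L/n}\,\|\beta^*_{S^c}\|_1$, and suppose $d\varepsilon_n^2\to0$. Then, uniformly over feasible stationary points,*
$$\|\widehat\beta-\beta^*\|_2=O_P(\varepsilon_n).$$
*For SCAD and MCP, if $\beta^*_{S^c}=0$ and $P(S_w=\emptyset)\to1$, the rate improves to $O_P(\sqrt{s/n})$.*

**Remark 4.** Under hard sparsity, $L=\log(ep/s)$ gives the rate $\sqrt{s\log(ep/s)/n}$. This is minimax already for independent Gaussian data (Raskutti et al., 2011; Bellec et al., 2018). The block length $d$ affects the required sample size and the feasible region, but not the rate. The separation of strong and weak signals in part (ii) follows the pattern of Feng and Zhang (2019) and Tan et al. (2022).

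**Remark 5.** Under the WH conditions, a common level $\lambda=k_0\sqrt{\log p/n}$ is admissible in Theorem 3 with $y=\log p$ and large $k_0$. For QR-LASSO, Lemma 2 of Wang and He (2024) then gives $\widehat v\in\mathbb C$ with high probability. Taking $S$ to be the intercept together with the support, or with $\{j:|\beta_j^*|>\lambda\}$, recovers their hard and soft sparsity rates.

Two restrictions in their QR-NCP theorem are also relaxed. First, its bounds are meaningful only if $3\gamma<4a_0$, or $\gamma<a_0$ under soft sparsity. Here any $\gamma$ is allowed, at the cost of a larger $k_0$. Second, it needs both $\|\widehat\beta\|_1$ and $\|\beta^*\|_1$ to be at most $c\sqrt{n/\log p}$. For small $c$ this implies (9), whose left side is at most $2\gamma\lambda\|\widehat\beta\|_1$. Condition (9) limits only the number of large coefficients, to order $n/\log p$, and leaves their size free.

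## 4 Quantile prediction error bounds

**Theorem 4.** *Under the conditions and on the event of Theorem 3, every feasible stationary point satisfies*
$$|Q_n(\widehat\beta)-Q_n(\beta^*)|\le7(a^*+\gamma)\bar r^2.$$

In the setting of Corollary 1 this bound is $O_P(\varepsilon_n^2)$. Under hard sparsity, the choice $L=\log(ep/s)$ gives $O_P\{s\log(ep/s)/n\}$.

## 5 Discussions

Theorems 1 and 2 identify the order of the tolerance in the subgradient inequality when $p\ge n^{1+\eta}$. They show that this order is the same for independent and for adaptively generated data. We do not claim optimality for $p=n^{1+o(1)}$.

The smaller tolerance does not by itself change the estimation rate, which is governed by the score. Theorem 3 instead uses a weighted version of the same rounding argument. Its constants are not optimized and are not intended for practical tuning. Attaining the factor $\log(ep/s)$ requires knowing its order, while $L=\log(ep)$ is always admissible.

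## Appendix A Proof of the main theory

### A.1 A rounding lemma

**Lemma A.1.** *Let $(\mathcal G_k)$ be a finite filtration. For each $\theta\in\mathbb R^p$, let $A_k(\theta)\in[0,1]$ be $\mathcal G_k$-measurable, and put*
$$A(\theta)=\sum_kA_k(\theta),\qquad\bar A(\theta)=\sum_kE\{A_k(\theta)\mid\mathcal G_{k-1}\}.$$
*Fix $W,y>0$ and $L_j\ge1$. With probability at least $1-e^{-y}$, the following holds for all $z\in\mathbb R^p$ and $w\in[1,\infty)^p$, where $\phi_j=\{Ww_j(L_j+\log w_j)\}^{1/2}$. There is a finitely supported law $P^*$ for $\theta$, with independent coordinates, such that $E^*\theta=z$, $\mathrm{Var}^*\theta_j\le\phi_j|z_j|/(Ww_j)$, and*
$$E^*A(\theta)\ge\tfrac12E^*\bar A(\theta)-2\sum_j\phi_j|z_j|-6\nu-y.$$
*All these laws are supported on one nonrandom countable set.*

*Proof.* We have $e^{-t}\le1-t/2$ on $[0,1]$. Successive conditioning therefore gives $E\exp\{\bar A(\theta)/2-A(\theta)\}\le1$ for each $\theta$.

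For integers $l\ge0$, let $h_{jl}=\{(L_j+l)/(We^{l+1})\}^{1/2}$. A *label* for coordinate $j$ is one of the following:

- the symbol $0$, with value $0$ and cost $0$;
- a pair $(l,k)$ with $k\in\mathbb Z\setminus\{0\}$, with value $kh_{jl}$ and cost $(L_j+l)|k|$.

The sum of $e^{-\text{cost}}$ over these labels is at most
$$1+2e^{-L_j}/(1-e^{-1})^2\le\exp(6e^{-L_j}).$$
Add costs over coordinates. By Markov's inequality and a union bound, with probability at least $1-e^{-y}$, every vector of labels with value $\theta$ satisfies
$$A(\theta)\ge\bar A(\theta)/2-\text{cost}-6\nu-y.\tag{A.1}$$

Given $z$ and $w$, take $l=\lfloor\log w_j\rfloor$ in coordinate $j$. Independently over $j$, round $z_j$ without bias to one of the two adjacent multiples of $h_{jl}$. Then
$$\mathrm{Var}^*\theta_j\le h_{jl}|z_j|\le\phi_j|z_j|/(Ww_j).$$
Since $E^*|\theta_j|=|z_j|$, the expected cost of coordinate $j$ is $(L_j+l)|z_j|/h_{jl}\le\sqrt e\,\phi_j|z_j|$. Averaging (A.1) proves the lemma. □

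We use the following notation in the next two subsections. For a fixed $0<t\le b_0$, let $\alpha=m_0t$. When $\chi_i=1$, put
$$B_i^+=\frac{\alpha\,\mathrm I(0<\epsilon_i\le t)}{P(0<\epsilon_i\le t\mid\mathcal F_{i-1})},\qquad B_i^-=\frac{\alpha\,\mathrm I(-t\le\epsilon_i<0)}{P(-t\le\epsilon_i<0\mid\mathcal F_{i-1})}.$$
When $\chi_i=0$, put $B_i^\pm=0$. Then $B_i=B_i^++B_i^-\in[0,1]$ and $E_{i-1}B_i^\pm=\alpha\chi_i$. With $z=\Delta/t$, the definition of $D_n$ gives
$$\frac ntD_n(\Delta)\ge N(z):=\sum_i\big\{B_i^+\mathrm I(X_i^Tz>1)+B_i^-\mathrm I(X_i^Tz<-1)\big\}.\tag{A.2}$$

### A.2 Proof of Theorem 1

*Step 1: truncation.* Fix $t$, and put
$$\Lambda=\log p,\quad H=\log(e/\alpha),\quad\ell=\Lambda/H,\quad\Gamma=Mn^{1/q}\ell^{1-1/q},\quad K=\Gamma/\Lambda.$$
Write $X_i=U_i+V_i$, where $U_{ij}=x_{ij}\mathrm I(|x_{ij}|\le K)$. Note that $nM^q/K^q=\ell H^q$ and $\alpha=e^{1-H}$. On $\mathcal E_q$, for all $j$,
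$$\sum_ix_{ij}^2\le nM^2,\qquad\sum_i\mathrm I(V_{ij}\ne0)\le\ell H^q,\qquad\alpha\sum_i|V_{ij}|\le\alpha H^{q-1}\Gamma\le C\Gamma.\tag{A.3}$$

For adapted $Z_i\in[0,1]$ and $\mu>0$, the exponential supermartingale gives
$$P\Big\{\mu\sum_iZ_i>(e^\mu-1)\sum_iE_{i-1}Z_i+3\Lambda\Big\}\le p^{-3}.$$
For each $j$, apply this twice: with $Z_i=B_iU_{ij}^2/K^2$ and $\mu=1$, and with $Z_i=B_i\mathrm I(V_{ij}\ne0)$ and $\mu=H/2$. On $\mathcal E_q$, outside an event of probability at most $2p^{-2}$, we obtain for all $j$
$$\sum_iB_iU_{ij}^2\le W:=4\alpha nM^2+3K^2\Lambda\tag{A.4}$$
and
$$\sum_iB_i\mathrm I(V_{ij}\ne0)\le(4e^{1-H/2}H^{q-1}+6)\ell\le C\ell.$$
Hölder's inequality then gives
$$\sum_iB_i|V_{ij}|\le(nM^q)^{1/q}(C\ell)^{1-1/q}\le C\Gamma.\tag{A.5}$$

*Step 2: rounding.* Apply Lemma A.1 with this $W$, with $L_j=\Lambda$, $w_j=1$, $y=2\Lambda$, and with
$$A_i(\theta)=B_i^+\mathrm I(U_i^T\theta\ge3)+B_i^-\mathrm I(U_i^T\theta\le-3).$$
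Then $\bar A(\theta)=\alpha\sum_i\chi_i\mathrm I(|U_i^T\theta|\ge3)$ and $\nu=1$. Also,
$$\phi_j=\phi:=\sqrt{W\Lambda}\le2M\sqrt{\alpha n\Lambda}+2\Gamma=2Mn\,T_q(\alpha).$$
By Chebyshev's inequality,
$$\pi_i^*:=P^*(|U_i^T\theta-X_i^Tz|\ge2)\le\mathrm{Var}^*(U_i^T\theta)+|V_i^Tz|.$$
Since $\mathrm{Var}^*\theta_j\le\phi|z_j|/W$, the bounds (A.3)–(A.5) imply
$$\sum_i(B_i+\alpha)\pi_i^*\le(2\phi+C\Gamma)\|z\|_1.$$
Moreover,
$$E^*A(\theta)\le N(z)+\sum_iB_i\pi_i^*,\qquad E^*\bar A(\theta)\ge\alpha\sum_i\chi_i\mathrm I(|X_i^Tz|\ge5)-\alpha\sum_i\pi_i^*.$$
Combine these bounds with the lemma and (A.2). On $\mathcal E_q$, outside an event of probability at most $3p^{-2}$, all $\Delta$ satisfy
$$D_n(\Delta)\ge\frac{m_0t^2}{2n}\sum_i\chi_i\mathrm I(|X_i^T\Delta|\ge5t)-CT_q(m_0t)\|\Delta\|_1-\frac{8t\Lambda}n.\tag{A.6}$$
The constant $C$ depends only on $q$ and $M$.

*Step 3: all radii.* Let $t_0=b_0\wedge(\kappa/5)$. Use (A.6) with $t=2^{-k}t_0$ for all integers $0\le k\le1+\log_2n$. There are at most $3p$ such values, so the total exceptional probability is at most $9/p$.

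Let $\Delta\in\mathbb C$ and $r=\|\Delta\|_2\in(0,1]$. If $r<\Lambda/n$, then $r^2\le T_q(r)\|\Delta\|_1$. If $\Delta$ is not spread, then on $\mathcal D\cap\mathcal E_q$,
$$\zeta r<\|\Delta\|_\omega\le C\sqrt{\Lambda/n}\,\|\Delta\|_1,$$
so $r^2\le CT_q(r)\|\Delta\|_1$. In both cases (7) follows from (6) when $c_1$ is large enough.

Otherwise choose $k$ with $2^{-k}\le r<2^{1-k}$. Then $t=2^{-k}t_0$ satisfies $5t\le\kappa r$, $t\ge t_0r/2$ and $m_0t\le r$. Also,
$$t\Lambda/n\le r\sqrt{r\Lambda/n}\le T_q(r)\|\Delta\|_1.$$
Thus (A.6) and (6) give (7) with $a_1=m_0\pi_0t_0^2/8$. □

### A.3 Proofs of Theorems 3 and 4

Throughout this subsection we use (8), so that $\nu\le2se^{-y}\le s$. Put $r_-=\sqrt{sy/n}/a^*$. Since $r_-\le\|\omega_S\|_2/a^*\le\bar r$, we may assume $r_-\le r_+$.

**Lemma A.2.** *On $\mathcal D$, outside an event of probability at most $e^{-2y}$, every $\Delta\in\mathbb C$ with $r=\|\Delta\|_2\ge r_-$ satisfies*
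$$D_n(\Delta)\ge2a^*r(r\wedge r_+)-4\|\Delta\|_\omega.$$

*Proof.* For each integer $k\ge0$ with $r_k:=2^kr_-\le r_+$, let $t=\kappa r_k/3\le b_0$ and
$$y_k=n\pi_0m_0t/8=6\cdot2^k\sqrt{nsy}/\kappa\ge6\cdot2^ksy.$$
Then $y_k\ge6\nu$ and $\sum_ke^{-y_k}\le e^{-2y}$. Apply Lemma A.1 with $W=n$, $w_j=u_j$, confidence parameter $y_k$, and
$$A_i(\theta)=B_i^+\mathrm I(X_i^T\theta\ge2)+B_i^-\mathrm I(X_i^T\theta\le-2).$$
Here $\phi_j=n\omega_j$ and $\sum_i\mathrm{Var}^*(X_i^T\theta)\le n\|z\|_\omega$. Chebyshev's inequality gives
$$E^*A(\theta)\le N(z)+n\|z\|_\omega,\qquad E^*\bar A(\theta)\ge\alpha\sum_i\chi_i\mathrm I(|X_i^Tz|\ge3)-\alpha n\|z\|_\omega.$$
By (A.2), every spread $\Delta$ of norm $r_k$ therefore satisfies
$$D_n(\Delta)\ge m_0\pi_0t^2/2-4\|\Delta\|_\omega-2ty_k/n=4a^*r_k^2-4\|\Delta\|_\omega.$$

For a spread $\Delta$ of norm $r\ge r_-$, take the largest $r_k\le r\wedge r_+$. Apply the last bound to $r_k\Delta/r$ and rescale by (6). Since $2r_k\ge r\wedge r_+$, the claim follows. If $\Delta\in\mathbb C$ is not spread, then on $\mathcal D$ we have $4\|\Delta\|_\omega>4\zeta r\ge2a^*rr_+$, and the claim follows from $D_n\ge0$. □

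The next lemma allows a few scores to exceed the penalty level, as in the least squares analysis of Bellec et al. (2018).

**Lemma A.3.** *With probability at least $1-10e^{-2y}$, all $v\in\mathbb R^p$ satisfy*
$$|\langle\widetilde S_n,v\rangle|\le2\|v\|_\omega+\|\omega_S\|_2\|v\|_2.$$

*Proof.* By the conditional form of Hoeffding's lemma, $\exp(\mu n\widetilde S_{nj}-\mu^2\sum_ix_{ij}^2/8)$ has mean at most one for every real $\mu$. Hence, for $b,V>0$,
$$P\Big(n|\widetilde S_{nj}|>b,\ \sum_ix_{ij}^2\le V\Big)\le2e^{-2b^2/V}.$$
On $\{e^l\le u_j<e^{l+1}\}$ we have $n\omega_j^2\ge e^l(L_j+l)$. So for $t\ge0$,
$$P\big(|\widetilde S_{nj}|>2\omega_j+t,\ e^l\le u_j<e^{l+1}\big)\le2\exp\{-2(L_j+l)-2nt^2e^{-l-1}\}.$$
Integrating against $2t\,dt$ and summing over $l\ge0$ gives
$$E(|\widetilde S_{nj}|-2\omega_j)_+^2\le5e^{-2L_j}/n.$$
Now $\sum_je^{-2L_j}\le2se^{-2y}$. By Markov's inequality, with the stated probability,
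$$\sum_j(|\widetilde S_{nj}|-2\omega_j)_+^2\le s/n\le\|\omega_S\|_2^2.$$
The Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 3.** Work on the events of the two lemmas, and let $r=\|\widehat v\|_2$. Put $I_1=\{j\notin S:|\widehat v_j|\le|\beta_j^*|\}$. For every other $j\notin S$, the coefficient $\widehat\beta_j$ is nonzero, has the sign of $\widehat v_j$, and satisfies $|\widehat\beta_j|\le2|\widehat v_j|$. Put such a $j$ in $I_2$ if $2\gamma|\widehat\beta_j|\le\lambda_j$, and in $I_3$ otherwise. By (5) and the lower bound on $\lambda_j$:

- on $I_2$, we have $g_j\widehat v_j\ge\lambda_j|\widehat v_j|/2\ge6\omega_j|\widehat v_j|$;
- on $I_3$, we have $g_j\widehat v_j\ge0$ and $\lambda_j<4\gamma|\widehat v_j|$, and hence $6\omega_j\le a^*|\widehat v_j|$.

Using the last bound, or alternatively $6\omega_j\le\lambda_j/2$ together with (9), we get
$$6\sum_{j\in I_3}\omega_j|\widehat v_j|\le a^*r(r\wedge r_+).$$

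Both $L_2$ bounds are trivial if $r<r_-$. If $r\ge r_-$, then stationarity, (6) and the two lemmas give
$$2a^*r(r\wedge r_+)\le6\|\widehat v\|_\omega+\|\omega_S\|_2r-\langle g,\widehat v\rangle.$$
Splitting the sums over $S,I_1,I_2,I_3$ yields
$$a^*r(r\wedge r_+)\le(7\|\omega_S\|_2+\|g_S\|_2)r+\tfrac32\mathcal B.\tag{A.7}$$
Let $m=r\wedge r_+$. Multiplying (A.7) by $m/r\le1$ gives
$$a^*m^2\le(7\|\omega_S\|_2+\|\lambda_S\|_2)m+\tfrac32\mathcal B.$$
Thus $m\le\bar r<r_+$, and so $r=m\le\bar r$.

For (ii), let $j\in S\setminus S_w$. Either $g_j=0$, or $|\widehat\beta_j|<a\lambda_j$ and hence $|\widehat v_j|\ge2\lambda_j/a^*$. In both cases $|g_j|\le a^*|\widehat v_j|/2$. Therefore $\|g_S\|_2\le\|\lambda_{S_w}\|_2+a^*r/2$. Substituting this in (A.7) and solving the quadratic inequality proves (ii).

For the weighted $L_1$ bound, let $\Pi_k=\sum_{j\in I_k}\lambda_j|\widehat v_j|$. Then $\Pi_1\le\mathcal B\le a^*\bar r^2/2$ and $\Pi_3\le4\gamma\bar r^2$. Also $\sum_{j\in S}\lambda_j|\widehat v_j|\le a^*\bar r^2$. By (6) and Lemma A.3,
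$$0\le-\langle g+\widetilde S_n,\widehat v\rangle\le(3\|\omega_S\|_2+\|\lambda_S\|_2)\bar r+\tfrac76\Pi_1-\tfrac13\Pi_2+\tfrac16\Pi_3.$$
The first term on the right is at most $a^*\bar r^2$, so $\Pi_2\le(5a^*+2\gamma)\bar r^2$. Adding the four contributions proves (i). □

**Proof of Theorem 4.** Convexity and stationarity give
$$\langle\widetilde S_n,\widehat v\rangle\le Q_n(\widehat\beta)-Q_n(\beta^*)\le-\langle g,\widehat v\rangle.$$
The right side is at most $7(a^*+\gamma)\bar r^2$ by Theorem 3(i). By Lemma A.3, the absolute value of the left side is at most
$$3\|\omega_S\|_2\bar r+\tfrac16\sum_j\lambda_j|\widehat v_j|\le2(a^*+\gamma)\bar r^2.\qquad\square$$

## Appendix B Lower bound for the tolerance

**Proof of Theorem 2.** We raise the intercept, and then use many small coefficients to cancel the change at the observations whose residuals might change sign.

*Step 1: the design.* Put
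$$\Lambda=\log p,\quad H=\log(e/r),\quad\delta=\frac{\eta}{18(1+\eta)},$$
$$\ell=\Big\lceil\frac{\delta\Lambda}H\Big\rceil,\quad K=\frac14\Big(\frac n\ell\Big)^{1/q},\quad\varpi=\frac{e^{-\delta H}\ell}{4n}.$$
The assumption $T_q(r)\le r$ gives $nr\ge\Lambda$. Hence $H\le\Lambda$ and $\ell\le nr/4$ for large $n$.

Let $x_{i1}=1$, and let $x_{ij}=\sigma_{ij}+K\xi_{ij}$ for $j\ge2$. All variables are independent. The $\sigma_{ij}$ are uniform signs, and $\xi_{ij}$ equals each of $\pm1$ with probability $\varpi$ and is zero otherwise.

Since $\mathrm{Var}(K\xi_{ij})\le1/32$, the eigenvalues of $\Sigma$ lie in $[1,2]$. For a unit vector $v$, write $X_1^Tv=G+G'$ with $G'=K\sum_{j\ge2}\xi_{1j}v_j$. Then $EG^4\le3$ and $E(G')^2\le1/32$, so
$$E\{(X_1^Tv)^2\mathrm I(|X_1^Tv|\ge15)\}\le2\sqrt{6/225}+1/16<1/2.$$
Thus (4) holds with $b_0=30$.

Let $c_\delta=\lceil2/\delta^2\rceil$. The number of nonzero $\xi_{ij}$ in a column is binomial with mean $e^{-\delta H}\ell/2$. It exceeds $c_\delta\ell$ with probability at most $e^{-\delta Hc_\delta\ell}\le p^{-2}$. Hence $P(\mathcal E_q)\ge1-1/p$ with $M=1+\sqrt{c_\delta}$. Since $\mathcal E_q\subset\mathcal E_2$, part (i) follows.

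*Step 2: favorable columns.* Let $J=\{i:0<\epsilon_i\le r\}$ and $m=|J|$. With probability tending to one, $nr/4\le m\le nr$ and no error is zero. From now on, condition on such errors.

Let $k=\lfloor\delta\Lambda\rfloor$, so that $1\le k\le m$ for large $n$. For $j\ge2$, let $F_j$ be the event that both of the following hold:

- $\sum_{i\in J}\sigma_{ij}\ge\sqrt{mk/8}$;
- exactly $\ell$ of the $\xi_{ij}$ with $i\in J$ are nonzero, and all of these equal $1$.

Split $J$ into $k$ groups, each of size at least $m/(2k)$. By the Paley–Zygmund inequality and symmetry, a sum of $m'$ uniform signs is at least $\sqrt{m'}/2$ with probability at least $3/32>e^{-3}$. So the first requirement has probability at least $p^{-3\delta}$.

The second requirement has probability at least
$$(m\varpi/\ell)^\ell e^{-4n\varpi}\ge b^\ell,\qquad b=e^{-(1+\delta)H}/16.$$
Here $b\ge e^{-5H}$ and $b\ge rp^{-\delta}/(16e)$. Since $\ell\le1+\delta\Lambda/H$, we get $b^\ell\ge crp^{-6\delta}$. With $\varrho=P(F_j)$, it follows that
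$$(p-1)\varrho/m\ge cp^{1-9\delta}/n\ge cn^{\eta/2}.\tag{B.1}$$

*Step 3: averaging the favorable columns.* Define $v_1=0$ and $v_j=\mathrm I(F_j)/\{(p-1)\varrho\}$ for $j\ge2$. For $i\notin J$, we have $E(X_i^Tv)=0$. For $i\in J$, exchangeability shows that $E(X_i^Tv)$ has a common value $\mu$, and
$$\mu\ge\sqrt{k/(8m)}+K\ell/m\ge cT_q(r)/r.\tag{B.2}$$

For each $i$, the variables $\mathrm I(F_j)x_{ij}$ are independent over $j$. By (B.2), they are bounded by $1+K\le5m\mu$. Their second moments are at most
$$\varrho(2+2K^2\ell/m)\le C\varrho m\mu^2.$$
Bernstein's inequality and (B.1) give
$$P\Big\{\max_i|X_i^Tv-E(X_i^Tv)|>\mu/8\Big\}\le2n\exp\{-c(p-1)\varrho/m\}\to0.$$
By Chebyshev's inequality, $\|v\|_1\le2$ with probability tending to one. On that event, since $\mu^2\ge1/(8m)$,
$$\|v\|_2^2/\mu^2\le16m/\{(p-1)\varrho\}\to0.$$

On these events take $\Delta=(r/2)(e_1-4v/\mu)$, where $e_1$ is the first unit vector. Then $r/2\le\|\Delta\|_2\le r$ for large $n$. By (B.2) and $T_q(r)\le r$,
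$$\|\Delta\|_1\le r/2+4r/\mu\le Cr^2/T_q(r).$$
For $i\in J$, we have $X_i^T\Delta<0<\epsilon_i$. For $i\notin J$, we have $r/4\le X_i^T\Delta\le3r/4$, while $\epsilon_i<0$ or $\epsilon_i>r$. So every residual is nonzero and has the same sign at $\beta^*+\Delta$ as at $\beta^*$. This proves (ii). □

## Appendix C Additional technical results

**Proof of Proposition 1.** Apply Lemma A.1 to the filtration generated by successive blocks of $d$ covariate vectors. Take $W=n/d$, $w_j=u_j$, $y=\pi_0n/(2d)$, and
$$A_k(\theta)=d^{-1}\sum_{i\text{ in block }k}\mathrm I(|X_i^T\theta|\ge2).$$
Let $v\in\mathbb C$ be nonzero with $\|v\|_\omega\le\zeta\|v\|_2$. Put $z=v/(\kappa\|v\|_2)$ and $h=\sqrt d\|z\|_\omega$, so that $h\le2\pi_0/(6+m_2)$. Since $\phi_j=n\omega_j/\sqrt d$,
$$E^*\|\theta-z\|_2^2\le h,\qquad\sum_i\mathrm{Var}^*(X_i^T\theta)\le nh.$$
Hence $dE^*A(\theta)\le\sum_i\mathrm I(|X_i^Tz|>1)+nh$.

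We claim that $dE^*\bar A(\theta)\ge n(8\pi_0-m_2h)$. In case (a), let $X$ be a fresh copy of $X_1$. Then $|X^Tz|\ge3$ with probability at least $8\pi_0$, and $|X^T(\theta-z)|\ge1$ with probability at most $m_2h$. In case (b), $d\bar A(\theta)\ge8\pi_0n$ whenever $3\kappa\|\theta\|_2\ge2$. This fails only if $\|\theta-z\|_2>1/(3\kappa)$, which has $P^*$-probability at most $9h$. The claim follows in both cases.

The lemma now gives
$$n^{-1}\sum_i\mathrm I(|X_i^Tz|>1)\ge4\pi_0-(3+m_2/2)h-d(6\nu+y)/n\ge2\pi_0.$$
If at most $\pi_0n$ observations are irregular, then $v$ is spread. □

**Proof of Corollary 1.** Fix $y\ge1$. Eventually $y\le L$ and $sy\le n$. Then $L_j\le2L$, and the tuning parameters satisfy the lower bound in Theorem 3 because $17>12\sqrt2$. Since $\nu\le s$ and $ds/n\to0$, Proposition 1 gives $P(\mathcal D)\to1$.

By Jensen's inequality, $\max_jE\{u_j(1+\log u_j)\}=O(1)$. Hence
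$$E\|\omega_S\|_2^2=O(sy/n),\qquad\max_jE\lambda_j^2=O(L/n).$$
It follows that $\bar r=O_P(\varepsilon_n)$. Since $r_+\ge c/\sqrt d$, we have $P(\bar r<r_+)\to1$. Both assertions now follow from Theorem 3, because $11e^{-2y}$ can be made arbitrarily small. □
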